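# A Sharp Floor on Centralization in Attester-Proposer Separation with Log-Concave Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pai and Resnick show that a builder who buys a proposal right ahead of time, and resells it as a monopolist, proposes more blocks than it would under MEV-Boost. We ask how much of this effect a better resale market could remove. Consider two builders with independent private values and log-concave densities, where the owner of the right is at least as strong as its rival in the sense of first-order dominance. We prove that under *every* unsubsidized resale mechanism that builders may decline after learning their values, the owner proposes with probability at least $1-\delta/2\approx70.18\%$, where $\delta$ is the Euler–Gompertz constant. This holds even for identical builders, who would split MEV-Boost evenly. The constant is best possible, already for monopoly resale. With $n$ builders under the same assumptions, the smallest possible share for the owner is $e^{1-\gamma}/n+O(n^{-2})\approx1.526/n$, where $\gamma$ is Euler's constant.

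## 1. Introduction

Under Attester-Proposer Separation, the protocol sells the right to propose a block before anyone knows what the block will be worth. It may do so by an Execution Auction or by Execution Tickets. When the slot arrives, the owner can use the right or resell it. One might hope that resale makes the initial sale harmless, because the right can still reach whoever has the best block.

Pai and Resnick (2024) give a reason to doubt this. An owner who runs the optimal auction of Myerson (1981) sets a reserve above its own value, and so keeps slots that it would have lost under MEV-Boost. Their general comparison gives the direction of this effect for one resale mechanism. It leaves open whether the effect must be large, and whether a different secondary market could remove it.

The question is practical: Öz et al. (2026) document an intermediary-run resale market on top of Arbitrum's ahead-of-time auction. Other analyses focus on the primary sale (Burian, Crapis and Saleh, 2024; Li, Wang and Cartlidge, 2026). We prove the following.

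**Theorem (Informal).** *Two builders have independent private values with log-concave densities, and the owner of the proposal right is at least as strong as its rival. In every equilibrium of every voluntary, unsubsidized just-in-time resale market, the owner proposes at least $70.18\ldots\%$ of blocks. No larger constant is valid.*

Resale between two builders is bilateral trade, which Myerson and Satterthwaite (1983) proved cannot be efficient. Quantitative work on their theorem asks how much is lost on the *worst* instance. A constant fraction of the gains from trade always survives (Deng et al., 2021), and Liu et al. (2026) show that one half does. A floor on centralization needs a different kind of statement: that much trade is lost on *every* instance in a class.

For dominant-strategy mechanisms such a statement is easy. These are essentially posted prices (Hagerty and Rogerson, 1987), so identical agents trade with probability at most $1/4$. Bayesian mechanisms can trade more, and we know of no earlier bound of this kind for them. Our result says that with i.i.d. log-concave values they reach at most a fraction $\delta=0.5963\ldots$ of the efficient volume of trade.

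We start from the budget inequality and Lagrangian of Myerson and Satterthwaite, written in quantiles as in Bulow and Roberts (1989). The new step deforms an arbitrary log-concave distribution into a two-sided exponential without lowering the Lagrangian.

Three assumptions deserve comment.

1. *The owner is a builder at least as strong as its rivals.* This is the outcome that concerns Pai and Resnick. We condition on it and do not use their analysis of the first-period auction. If builders are identical, any of them may be the owner.
2. *Resale is voluntary and unsubsidized.* A builder who knows its value may walk away, and intermediaries do not lose money on average. Subsidies are hard to offer without identities, since an owner could collect them by selling to itself.
3. *Densities are log-concave.* This covers uniform, normal, logistic and exponential values and their truncations, but not lognormal values. Example 2 shows that a monotone hazard rate alone gives no floor above one half.

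Section 5 discusses what the bound means for protocol design.

## 2. Model

**Players.** There are $n\ge2$ builders, and possibly intermediaries who have no private information and cannot build.

**Timing.** In Period 1 the protocol sells the right. We call the builder who acquires it Builder 1. In Period 2 the builders learn their values, a resale market opens, and exactly one builder proposes.

**Information and Payoffs.** Players are risk-neutral with quasilinear utility. Values $v_i\sim F_i$ are private and independent. Each $F_i$ has a finite mean and a density that is positive on an interval and zero elsewhere. Unless we say otherwise, there is a distribution $F$ with log-concave density $f$ such that
$$F_1\le F\le F_j\qquad\text{pointwise, for all }j\ge2.\tag{1}$$
For instance, (1) holds if Builder 1 has a log-concave density and first-order stochastically dominates each rival.

**Strategies and Solution Concept.** We allow any Bayes–Nash equilibrium of any resale game in which each builder can refuse to participate. By the revelation principle, its outcome is a Bayesian incentive-compatible mechanism that gives the owner interim utility at least $v_1$ and each rival at least $0$. We call this a *resale mechanism*.

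Let $S$ be the expected net payment to all builders together. The mechanism is *unsubsidized* if $S\le0$. Let $T$ be the probability of resale, so that the owner's share of blocks is $1-T$.

## 3. Results

Define
$$\delta=\int_0^\infty\frac{e^{-y}}{1+y}\,dy=0.596347\ldots,\qquad q(\sigma)=\int_0^\infty\frac{e^{-y}}{(1+\sigma y)^3}\,dy .$$
Two integrations by parts give $q(1)=\delta/2$.

**Theorem 1.** *Let $n=2$ and assume (1). Under every unsubsidized resale mechanism, the owner proposes with probability at least $1-\delta/2=0.7018\ldots$. The constant cannot be increased, even for identical builders with a continuous log-concave density on $[0,1]$ and owner-optimal resale.*

We first set up notation. Call a positive concave function $J$ on $(0,1)$ a *profile*. Log-concavity of $f$ says exactly that $I=f\circ F^{-1}$ is a profile (see Bobkov, 1996). Given a profile $J$, let $V$ be an antiderivative of $1/J$, and put
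$$a(u)=\frac{1-u}{J(u)},\qquad b(u)=\frac{u}{J(u)},\qquad A=V-a,\qquad B=V+b .$$
Thus $V$ is a quantile function, $A$ is a buyer's virtual value, and $B$ is a seller's virtual cost. By concavity, $a$ is nonincreasing and $b$ is nondecreasing, so $A$ and $B$ are strictly increasing. Define
$$\Phi(J)=\int_0^1\!\!\int_0^1\big(A(u)-B(w)+1\big)^+\,du\,dw .$$

Replacing $J(u)$ by $J(1-u)$ exchanges buyer and seller and leaves $\Phi$ unchanged. We call this *reflection*. For the exponential profile $J(u)=1-u$, we may take $A+1=V$ and $B=V+e^V-1$ with $V$ standard exponential. Hence
$$\Phi(1-u)=\int_0^\infty e^{-2v+1-e^v}\,dv=q(1)=\delta/2.\tag{2}$$

Now suppose $J\le1$. Then $A(w)-B(w)+1\le0$, so the set $D=\{(u,w):A(u)-B(w)+1>0\}$ lies in $\{w<u\}$. Writing $|\cdot|$ for Lebesgue measure, put
$$\alpha(\tau)=\frac{|\{u:(u,\tau)\in D\}|}{1-\tau},\qquad \beta(\tau)=\frac{|\{w:(\tau,w)\in D\}|}{\tau},$$
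$$K_J(\tau)=|D\cap\{w<\tau<u\}|-\tau(1-\tau)\big(\alpha(\tau)+\beta(\tau)\big).$$
Note that $|K_J(\tau)|\le2\tau(1-\tau)$. Fubini's theorem gives $\Phi(J)=|D|+\int K_J/J$. Integrating over the same set $D$ for another profile $\tilde J$ gives
$$\Phi(\tilde J)\ge\Phi(J)+\int_0^1K_J\Big(\frac1{\tilde J}-\frac1J\Big).\tag{3}$$
If both profiles are at most $1$, we can apply (3) in both directions to get
$$|\Phi(\tilde J)-\Phi(J)|\le2\int_0^1u(1-u)\Big|\frac1{\tilde J}-\frac1J\Big|\,du.\tag{4}$$

Finally, we use a threshold curve and a family of triangular profiles:
$$\zeta(u)=c(u)\,u(1-u),\qquad c(u)=\tfrac74-\tfrac32u(1-u),$$
$$\Delta_t(u)=\big(1-t(1-t)\big)\min\Big\{\frac ut,\frac{1-u}{1-t}\Big\},\qquad 0<t<1 .$$
The function $\zeta$ is symmetric and strictly concave, with $u(1-u)<\zeta(u)\le 11/32$ on $(0,1)$. The profile $\Delta_t$ is that of a two-sided exponential distribution. Since $u/(1-u+u^2)$ is increasing on $[0,1]$, we have $\Delta_t(u)\le1-u(1-u)$ for $u\le t$, and by reflection for all $u$.

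**Proof of Theorem 1.** Let $x(u,w)$ be the probability of resale when the rival has quantile $u$ and the owner has quantile $w$. Lemma 1 in the Appendix gives $-S\le\mathbb E[x\,(A(u)-B(w))]$, with $A$ and $B$ computed from $I$. Adding $\lambda T$ and dividing by $\lambda$, we obtain
$$T\le\Phi(\lambda I)+S/\lambda\qquad\text{for every }\lambda>0.\tag{5}$$
It therefore suffices to find $\lambda$ with $\Phi(\lambda I)\le\delta/2$.

**Step 1: choosing $\lambda$.** Extend $I$ continuously to $[0,1]$. By strict concavity, the set $\{\lambda I\ge1-\zeta\}$, once nonempty, is an interval $[t_1,t_2]$ whose endpoints move continuously with $\lambda$. At the first such $\lambda$ it is a single point. This point is interior, because $I(u)\ge(1-u)I(0)$ while $1-\zeta(u)<1-u$ near $0$, and likewise near $1$. Put
$$\nu=\frac{t_1}{1-\zeta(t_1)},\qquad\mu=\frac{1-t_2}{1-\zeta(t_2)},\qquad G=\mu+\nu-\frac{\mu\nu}{\mu+\nu},$$
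with $G=0$ if $\mu=\nu=0$. Initially $G=(1-t_1(1-t_1))/(1-\zeta(t_1))>1$, and $G\to0$ as $\lambda\to\infty$. Choose $\lambda$ with $G=1$, and let $J=\lambda I$.

Suppose $t_1=0$. Then $a(t_2)=\mu=1\ge a(0+)$, so $J=1-u$ on $(0,t_2]$. Concavity and positivity force $J=1-u$ everywhere, and (2) finishes the argument. The case $t_2=1$ is its reflection.

Otherwise $\nu=b(t_1)$ and $\mu=a(t_2)$. The equation $G=1$ says that
$$\min\{u/\nu,\,(1-u)/\mu\}=\Delta_t(u),\qquad t=\nu/(\mu+\nu).$$
By monotonicity of $a$ and $b$,
$$1-\zeta\le J\le\Delta_t\ \text{ on }[t_1,t_2],\qquad \Delta_t\le J\le1-\zeta\ \text{ elsewhere}.$$
In particular, $J(u)\le1-u(1-u)$ for all $u$.

**Step 2: making the tails exponential.** Let $J_r=\min\{J,(1-u)/r\}$ for $0<r\le\mu$, and let $J_0=J$. These are profiles, and $\Phi(J_r)$ is continuous in $r$ by (4).

Fix $r<\mu$. Let $\tau=\inf\{u:a(u)\le r\}$, or $\tau=1$ if this set is empty. Then $\tau>t_2$. Since $1/J_r=\max\{a,r\}/(1-u)$, inequality (3) and dominated convergence show that the lower right derivative of $\Phi(J_r)$ in $r$ is at least
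$$\int_\tau^1\frac{K_{J_r}(u)}{1-u}\,du .$$
Lemma 3 shows that this is nonnegative. Hence $\Phi(J)\le\Phi(J_\mu)$. The reflected argument, applied to the lower tail of $J_\mu$, gives $\Phi(J)\le\Phi(J^*)$ for $J^*=\min\{J,\Delta_t\}$.

**Step 3: filling in the triangle.** The profiles $J^*$ and $\Delta_t$ differ only on $[t_1,t_2]$, where $1-\zeta\le J^*\le\Delta_t$. Lemma 2 shows that $K_{J^*}\le0$ there. By (3), $\Phi(J^*)\le\Phi(\Delta_t)$. Lemma 4 gives $\Phi(\Delta_t)\le\delta/2$, which proves the bound.

**Step 4: sharpness.** Give both builders the density proportional to $e^{kv}$ on $[0,1]$, and change units by $v\mapsto k(v-1)$. The virtual value becomes $v+1-e^{-v}$, so the owner optimally sells exactly when $v_1<v_2+1-e^{-v_2}$. As $k\to\infty$, the distribution converges in total variation to the one with density $e^v$ on $(-\infty,0]$. Therefore
$$T\to\int_{-\infty}^0e^{2v+1-e^{-v}}\,dv=\delta/2.\qquad\blacksquare$$

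The same proof covers small subsidies, and also an owner who is slightly weaker than its rival.

**Corollary 1.** *Let $n=2$. In place of (1), suppose that one builder has a log-concave density $f$ and that the two quantile functions differ by at most $\varepsilon$ everywhere. Whichever builder owns the right, under every resale mechanism it proposes with probability at least*
$$1-\frac\delta2-\frac{32}{21}\,\|f\|_\infty\,(S^++\varepsilon).$$

**Proof.** Apply Lemma 1, bounding the other builder's quantile function by that of $f$ shifted by $\varepsilon$. This gives (5) with $S^++\varepsilon$ in place of $S$. The multiplier from Step 1 satisfies $\lambda\|f\|_\infty\ge1-\max\zeta=21/32$. $\blacksquare$

In particular, restoring an even split between identical log-concave builders requires a subsidy of more than $0.13/\|f\|_\infty$ per slot.

With more builders, competition among buyers raises the revenue available to buy out the owner. Even so, the owner's proportional advantage does not vanish.

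**Theorem 2.** *Assume (1). For every $n\ge2$, every unsubsidized resale mechanism and every $\theta\in(0,1)$,*
$$T\le\frac{\theta^\theta e^{-\theta}}{(1+\theta)^{1+\theta}}\prod_{k=1}^{n-1}\Big(1-\frac\theta k\Big)^{-1}.\tag{6}$$
*The infimum of the owner's share over all such markets and mechanisms is $e^{1-\gamma}/n+O(n^{-2})$.*

**Proof.** Let $t=1/(1+\theta)$ and $V=F^{-1}$. Choose the origin and unit of value so that $V(t)=0$ and $b(t)=1$. Then $a(t)=\theta$, and monotonicity of $a$ and $b$ gives
$$\log\frac ut\le V(u)\le\theta\log\frac{1-t}{1-u}\qquad(0<u<1).$$
Use these two bounds in Lemma 1. Let $x$ be the total probability of resale, and let $M=\max_{j\ge2}\log\frac1{1-u_j}$. We get
$$0\le\mathbb E\big[x\,\big(\theta M+\theta\log(1-t)-\theta+\log t-1-\log w\big)\big].$$

Fix the rivals' quantiles and put $g=\int_0^1x\,dw$. Since $0\le x\le1$, we have $\int x\,(1+\log w)\,dw\ge g\log g$. If $T>0$, Jensen's inequality gives $\mathbb E[g\log(e^{\theta M}/g)]\le T\log(\mathbb Ee^{\theta M}/T)$. Combining these inequalities,
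$$T\le t(1-t)^\theta e^{-\theta}\,\mathbb Ee^{\theta M}.$$
The maximum $M$ is distributed as a sum of independent exponentials with rates $1,\dots,n-1$. This proves (6).

For $n\ge3$, let $H=\sum_{k<n}1/k$ and take $\theta=e^{1-H}=e^{1-\gamma}/n+O(n^{-2})$. Then (6) gives
$$\log T\le\theta(\log\theta-2+H)+O(\theta^2)=-\theta+O(\theta^2),$$
so $1-T\ge\theta-O(\theta^2)$.

Conversely, let all values be standard exponential. An intermediary offers the owner the price $H-1$. If the owner accepts, the intermediary runs a second-price auction among the rivals, which raises $H-1$ on average. This mechanism is unsubsidized, and the owner keeps the right with probability $e^{1-H}$. $\blacksquare$

## 4. Numerical Examples

### Example 1

Pai and Resnick consider $v_1\sim U[0,5/4]$ and $v_2\sim U[0,1]$. Builder 1 proposes 60% of blocks under MEV-Boost and 80% under monopoly resale. By Theorem 1, more than half of this increase survives under any unsubsidized resale mechanism.

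If both values are $U[0,1]$, then (5) with $\lambda=1/2$ gives $T\le\iint(4(u-w)-1)^+=9/32$. The linear equilibrium of the double auction of Chatterjee and Samuelson (1983) attains this. So the best resale market lowers the owner's share only from the monopoly level of 75% to 71.875%.

### Example 2

Let both builders have $1-F(v)=(1-v)^k$ on $[0,1]$. The hazard rate $k/(1-v)$ is increasing, but the density is not log-concave for $k<1$. The owner's optimal price $p$ satisfies $1-p=\frac{k}{k+1}(1-v_1)$, so
$$T=\frac12\Big(\frac k{k+1}\Big)^k\longrightarrow\frac12\qquad\text{as }k\to0 .$$
Truncating just below $1$ makes the density bounded and continuous, keeps the hazard rate increasing, and changes $T$ arbitrarily little. Under the monotone hazard rate assumption of Pai and Resnick alone, the owner's gain in share can therefore be arbitrarily small.

## 5. Implications and Conclusions

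Within our model, the owner's excess share does not depend on its power to set prices. The owner knows its own value and is free to keep the slot, so any market must pay it an information rent to sell. With two identical log-concave builders, a market that breaks even misses at least 40% of the efficient volume of trade. A neutral relay or an in-protocol exchange faces the same limit. For Execution Tickets, the bound applies to each slot whose ticket is held by a builder satisfying (1).

A design that avoids the bound must leave the model. It could sell the right just in time, place it with a non-builder, or bind builders to resale terms before they learn their values. It could also divide the right, as in the partnerships of Cramton, Gibbons and Klemperer (1987).

We have not determined the exact floor for a fixed $n\ge3$, and our results do not cover correlated or lognormal values.

## Appendix

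The first lemma is the budget inequality of Myerson and Satterthwaite, combined with stochastic dominance.

**Lemma 1.** *Let $\overline V$ and $\underline V$ be quantile functions of distributions with log-concave densities. Suppose $\underline V\le F_1^{-1}$ and $F_j^{-1}\le\overline V$ for $j\ge2$. Let $\overline A$ be the virtual value of $\overline V$ and $\underline B$ the virtual cost of $\underline V$. Write $w=F_1(v_1)$ and $u_j=F_j(v_j)$. If a resale mechanism gives the right to rival $j$ with probability $x_j$, then*
$$-S\le\mathbb E\sum_{j\ge2}x_j\big(\overline A(u_j)-\underline B(w)\big).$$

**Proof.** Rival $j$'s interim allocation is nondecreasing. It is therefore a mixture of the rules $\mathbf 1\{u_j>r\}$ under some measure $\pi_j(dr)$. By the envelope formula and participation, $j$'s expected payment is at most
$$\int(1-r)F_j^{-1}(r)\,d\pi_j\le\int(1-r)\overline V(r)\,d\pi_j=\int\!\!\int_r^1\overline A(u)\,du\,d\pi_j=\mathbb E[x_j\overline A(u_j)].$$
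Likewise, the owner's interim probability of selling is a mixture of the rules $\mathbf 1\{w<r\}$ under some $\pi_1$. Its expected receipts are at least
$$\int rF_1^{-1}(r)\,d\pi_1\ge\int r\,\underline V(r)\,d\pi_1=\mathbb E\sum_{j\ge2}x_j\underline B(w).$$
Subtracting proves the lemma. $\blacksquare$

**Normalization at $\tau$.** For a profile $J\le1$ and a point $\tau\in(0,1)$, write $\sigma=1-\tau$, $z=1-J(\tau)$ and $c=c(\tau)$. Multiply $V,a,b,A,B$ by $J(\tau)$, and choose the antiderivative with $V(\tau)=0$. Then
$$V'(\tau)=1,\qquad a(\tau)=\sigma,\qquad b(\tau)=\tau,\qquad D=\{A(u)-B(w)+1-z>0\}.$$

**Lemma 2.** *If $J\le1$ is a profile and $J(\tau)\ge1-\zeta(\tau)$, then $K_J(\tau)\le0$.*

**Proof.** Since $K_J(\tau)\le\tau\sigma(1-\alpha-\beta)$, it suffices to show $\alpha+\beta\ge1$. By reflection, assume $\tau\ge1/2$. Normalize at $\tau$, so that $z\le c\tau\sigma$. Then $(\tau,w)\in D$ exactly when $B(w)<\tau-z$, and $(u,\tau)\in D$ exactly when $A(u)>z-\sigma$.

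Take $w=\tau e^{-c\sigma}$. Since $b$ is nondecreasing, $V(w)\le-c\sigma\,b(w)$. As $c\sigma<1$, this gives
$$B(w)\le(1-c\sigma)\,b(w)\le(1-c\sigma)\tau\le\tau-z.$$
Hence $\beta\ge e^{-c\sigma}$.

*Case $c\tau\le1$.* The reflected argument gives $\alpha\ge e^{-c\tau}$. Put $d=\tau-\sigma$, so that $c=(11+3d^2)/8$. Using $\log\cosh y\ge y^2/2-y^4/12$,
$$\log(\alpha+\beta)\ge\log2-\frac{11+3d^2}{16}+\log\cosh\frac{11d}{16}\ge\Big(\log2-\frac{11}{16}\Big)+\Big(0.21-\frac3{16}\Big)d^2>0 .$$

*Case $c\tau>1$.* Here $\sigma<1/3$. Put $u'=\tau+\sigma(c-1/\tau)\in(\tau,1)$ and $u=1-(1-u')/e$. Since $a$ is nonincreasing, $V(u)-V(u')\ge a(u)$. Also $V'\ge b\ge\tau$ on $[\tau,1)$. Therefore
$$A(u)\ge V(u')\ge\tau(u'-\tau)=c\tau\sigma-\sigma\ge z-\sigma.$$
It follows that
$$\alpha\ge\frac{1+1/\tau-c}{e}\ge\frac{\frac14+\frac52\sigma-\frac12\sigma^2+\sigma^3}{e}\ge\frac{\frac14+\frac{39}{16}\sigma}{e}\ge0.09+0.89\sigma .$$
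The function $c\sigma=\frac74\sigma-\frac32\sigma^2+\frac32\sigma^3$ is concave on $[0,1/3]$, and hence so is $1-e^{-c\sigma}$. The tangent to the latter at $\sigma=1/4$ gives $1-\beta\le0.086+0.888\sigma<\alpha$. $\blacksquare$

**Lemma 3.** *Let $J\le1$ be a profile with $a$ constant on $[\tau,1)$. Normalize at $\tau$ and put $p(w)=B(w)-\tau+z$. Then*
$$e^{z/\sigma}\int_\tau^1\frac{K_J(u)}{1-u}\,du=\int_0^\tau p^+e^{(z-p)/\sigma}\,dw-(\tau-z)\,\sigma^2q(\sigma).\tag{7}$$
*This is nonnegative if $J(\tau)\le1-\zeta(\tau)$ and $J(w)\le1-w(1-w)$ for all $w$.*

**Proof.** *The identity.* For $u\ge\tau$ we have $V'=\sigma/(1-u)$, $1-u=\sigma e^{-V/\sigma}$ and $A=V-\sigma$. For such $u$, the pair $(u,w)$ lies in $D$ exactly when $V(u)>p(w)$. By Fubini's theorem,
$$\sigma\int_\tau^1\frac{K_J(u)}{1-u}\,du=\iint_D\big(A(u)\mathbf 1_{u>\tau}-B(w)\mathbf 1_{w>\tau}\big)\,du\,dw .$$
The integral over $u$ equals $\sigma p^+e^{-p/\sigma}$ if $w<\tau$, and $\sigma(z-\tau)e^{-p/\sigma}$ if $w>\tau$.

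For $w>\tau$, substitute $1-w=\sigma/(1+\sigma y)$. Then $p=z+\sigma y+\sigma\log(1+\sigma y)$, so $\int_\tau^1e^{(z-p)/\sigma}dw=\sigma^2q(\sigma)$. This proves (7).

*A lower bound on $p$.* Now assume the two extra hypotheses, so that $z\ge c\tau\sigma$. If $\tau\le1/4$, then $c\sigma>1$, and both terms on the right of (7) contribute nonnegatively. So let $\tau>1/4$, and put
$$\kappa=\tfrac87+2\sigma,\qquad\xi_0=\tau\sigma/\kappa .$$
We have $\xi_0\le1/8$, because $(\sigma-3/8)^2\ge0$. We also have $c\kappa\ge2$: for $\sigma\le1/2$ use $c\ge\frac74-\frac32\sigma$, and otherwise use $\kappa\ge2$. We claim that
$$p(\tau-\xi)\ge\tau\sigma-\kappa\xi\qquad(0\le\xi\le\xi_0).\tag{8}$$

Let $w=\tau-\xi$, and note that $w>\xi$. We have $p(w)=V(w)+wV'(w)+\sigma-(1-z)$. Since $V'=(1-z)/J$ is convex, $V(w)\ge-\xi\max\{1,V'(w)\}$.

- Suppose $V'(w)\le1$. The bound on $J$ reads $1-z\le V'(w)\big(w+(1-w)^2\big)$. Hence
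$$p\ge\sigma-\xi-(\sigma+\xi)^2=\tau\sigma-\xi(1+2\sigma+\xi)\ge\tau\sigma-\kappa\xi.$$
- Suppose $V'(w)>1$. Then
$$p\ge(w-\xi)+\sigma-(1-z)=z-2\xi\ge c(\tau\sigma-\kappa\xi)\ge\tau\sigma-\kappa\xi.$$

This proves (8).

*Reduction to one variable.* Write $\xi=(1-\theta)\xi_0$ with $\theta\in[0,1]$, and let $\tilde p=\min\{p,c\tau\sigma\}$. By (8), $\theta\tau\sigma\le\tilde p\le c\tau\sigma$. We have $p\le z$ because $B$ is increasing. Since $y\mapsto ye^{-y/\sigma}$ is unimodal,
$$pe^{(z-p)/\sigma}\ge\tilde p\,e^{c\tau-\tilde p/\sigma}\ge\tau\sigma\min\{\theta e^{(c-\theta)\tau},c\}\ge\tau\sigma\,\theta e^{(c-\theta)\tau}\min\{1,ce^{-(c-1)\tau}\}.$$
The last step uses $\theta e^{(c-\theta)\tau}\le e^{(c-1)\tau}$. Jensen's inequality gives $\int_0^1\theta e^{-\theta\tau}d\theta\ge\frac12e^{-2\tau/3}$. So the integral on the right of (7) is at least $(\tau\sigma^2/\kappa)\min\{g_1,g_2\}$, where
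$$g_1=\tfrac\tau2\,e^{(c-2/3)\tau},\qquad g_2=\tfrac\tau2\,c\,e^{\tau/3}.$$
Since $\tau-z\le\tau(1-c\sigma)$, it remains to prove
$$\min\{g_1,g_2\}\ge(1-c\sigma)\,\kappa\,q(\sigma).\tag{9}$$

*Bounds on $q$.* Integration by parts gives
$$\sigma^2q'+(1+3\sigma)q=1.\tag{10}$$
Let $L$ be a positive affine function of $\sigma$. At any point where $Lq=1$, (10) gives $\sigma^2(Lq)'=\sigma^2L'/L+L-1-3\sigma$. This is negative for $L=1+18\sigma/7$ when $0<\sigma<7/24$, and for $L=\kappa$ when $\sigma>4/21$. In these ranges $Lq$ cannot reach $1$ from below.

We have $q(0)=1$ and $q'(0)=-3$, and the two choices of $L$ agree at $\sigma=1/4$. Therefore
$$\kappa q\le\frac{8+14\sigma}{7+18\sigma}\quad\text{for }\sigma\le\tfrac14,\qquad\kappa q\le1\quad\text{for }\sigma\ge\tfrac14 .$$

*Proof of (9) for $1/4<\tau\le3/4$.* Here $c\le47/32$, so $\frac{\log c}{c-1}\ge\frac2{c+1}>\tau$, which means $g_1\le g_2$. It suffices to show $g_1+c\sigma\ge1$.

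Put $\eta=\tau-2/3$. Convexity gives $c\ge\frac{17}{12}+\frac\eta2$, and hence $(c-\frac23)\tau\ge\frac12+\frac{13}{12}\eta$. Using $e^y\ge1+y$ and $\sqrt e/2>0.824$,
$$g_1+c\sigma-1\ge0.824\big(\tfrac23+\eta\big)\big(1+\tfrac{13}{12}\eta\big)+\big(\tfrac{17}{12}+\tfrac\eta2\big)\big(\tfrac13-\eta\big)-1=\frac{97+761\eta+1767\eta^2}{4500}.$$
This is positive, since $761^2<4\cdot97\cdot1767$.

*Proof of (9) for $3/4\le\tau<1$.* The right side of (9) is at most $(1-c\sigma)\frac{8+14\sigma}{7+18\sigma}$. This is a product of positive, decreasing, convex functions of $\sigma$, so it is convex. It lies below its chord, which equals $81/128<0.64$ at $\tau=3/4$ and $8/7<1.15$ at $\tau=1$.

The functions $g_1$ and $g_2$ are products of positive, increasing, convex functions of $\tau$, so they lie above their tangents. We use the following two tangents.

| function | tangent point | value | slope | tangent at $3/4$ | tangent at $1$ |
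|---|---|---|---|---|---|
| $g_1$ | $0.8$ | $0.785\ldots$ | $2.209\ldots$ | $>0.67$ | $>1.22$ |
| $g_2$ | $0.9$ | $0.981\ldots$ | $2.145\ldots$ | $>0.65$ | $>1.19$ |

Both lie above the chord, which proves (9). $\blacksquare$

**Lemma 4.** *For every $t\in(0,1)$, $\Phi(\Delta_t)\le\delta/2$.*

**Proof.** By reflection, assume $t\le1/2$. Put $s=1-t$ and $d=s-t$. By (2) and (4), $\Phi(\Delta_t)$ is continuous in $t$ and tends to $\delta/2$ as $t\to0$. We show that it is nonincreasing on $(0,1/2]$.

Define
$$h(y)=\int_0^1(1-\theta)e^{y\theta}\,d\theta,\qquad W(y)=h(1-2y)-q(y).$$
Apply (7) to $\Delta_t$ at $\tau=t$, where $z=st$ and $p(w)=z+t\log(w/t)$. Together with its reflection, this gives
$$\int_t^1\frac{K_{\Delta_t}}{1-u}\,du=s^2t^2e^{-t}\,W(s),\qquad\int_0^t\frac{K_{\Delta_t}}{u}\,du=s^2t^2e^{-s}\,W(t).$$

We have $1/\Delta_t=\max\{\nu/u,\ \mu/(1-u)\}$, with $\nu=t/(1-st)$ and $\mu=s/(1-st)$. The derivatives of $\nu$ and $\mu$ in $t$ are $(1-t^2)/(1-st)^2$ and $-(1-s^2)/(1-st)^2$. By (3), the upper left derivative of $\Phi(\Delta_t)$ is therefore at most
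$$\Big(\frac{st}{1-st}\Big)^2\Big[(1-t^2)e^{-s}W(t)-(1-s^2)e^{-t}W(s)\Big].$$
So it suffices to prove $W(t)\le\rho\,W(s)$, where
$$\rho=e^{d}\,\frac{1-s^2}{1-t^2}=\frac{e^d(1-d)(3+d)}{(1+d)(3-d)}\ge(1-d)\big(1+\tfrac23d\big).$$

We need two values of the exponential integral $E_3$:
$$q(1/2)=2e^2E_3(2)=0.44531\ldots,\qquad q(1)=eE_3(1)=0.29817\ldots.$$
Put $W_0=W(1/2)=0.05468\ldots$. From (10),
$$q'(1/2)=4-10\,q(1/2)<-0.453,\qquad q''(1/2)=128\,q(1/2)-56>0.9.$$

Since $q''$ is decreasing, $q(t)\ge q(1/2)+0.2265\,d+0.11\,d^2$. The power series of $h$ gives $h(d)\le\frac12+\frac d6+(e-\frac83)d^2$. Hence
$$W(t)\le W_0-0.059\,d\le W_0(1-d).$$
By convexity, $q(s)\le q(1/2)-0.147\,d$ and $h(-d)\ge\frac12-\frac d6$. Hence
$$W(s)\ge W_0-0.02\,d\ge W_0\big(1-\tfrac25d\big).$$
Finally, $(1+\frac23d)(1-\frac25d)=1+\frac4{15}d(1-d)\ge1$. Thus $\rho\,W(s)\ge W_0(1-d)\ge W(t)$. $\blacksquare$
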